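# On Discriminative Probabilistic Modeling without Estimating Popularities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discriminative probabilistic modeling for self-supervised learning when the popularity of the data is arbitrary and unknown. The NUCLR objective of Wang et al. (2025) fits one popularity per training pair. We show that this can select the wrong encoder: for a well-specified class of two scores at temperature of order $1/\log n$, its exact minimizer has constant downstream excess risk. We then analyze the conditional likelihood of the matching between the two views, in which popularities cancel. For a well-specified class of scores bounded by $1/\tau$, with log-covering number $d$, its minimizer on $n$ pairs has excess cross-entropy
$$O\big((1/\tau+\log n)(d+k)/n\big)$$
on downstream tasks whose $k$ classes are drawn from the data distribution. Each task uses one bias per class, which is determined by its unlabeled inputs. The bound does not depend on the popularities or on the mutual information between the views. It extends to misspecified classes, minibatches and popularity shifts. For general classes of scores bounded by $O(\log n)$, the rate is minimax optimal up to logarithmic factors.

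## 1 Introduction

Contrastive pretraining learns a similarity score from pairs $(x,y)$, such as images and captions. The score is then reused on tasks that were unknown during training (Radford et al., 2021). Wang et al. (2025) describe this as discriminative probabilistic modeling (DPM): given an anchor $x$, the item $y$ has density proportional to $\exp(E_w(x,y)/\tau)$.

Their analysis isolates a basic obstacle. Negatives come from the data distribution, so each one should be discounted by its **popularity**. The global contrastive loss (GCL) of Yuan et al. (2022) treats all popularities as equal and incurs a non-diminishing error. NUCLR instead fits $n$ popularities together with the encoder.

When the two views are strongly dependent, however, an item may be plausible for only one or two anchors in the whole training set. Its popularity is then fitted from almost no data. Can the encoder still be learned at the parametric rate, **whatever the popularities are**?

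In this work, we show that it can, when the encoder is judged by downstream classification with calibrated class biases. We use a classical estimator, the conditional likelihood of the matching. Our contributions are:

- We prove that the excess matching loss per pair, in a batch of size $m$, controls the excess risk of $k$-class tasks up to an additive term of order $(1/\tau+\log k)k/m$ (Theorem 1). The proof runs a queue of negatives that the popularity equation of Wang et al. keeps exactly stationary.
- We derive an oracle inequality for every class of bounded scores and every joint distribution with a density ratio (Theorem 2). It has a fast rate, is linear in $1/\tau$, and uses no independent negatives.
- We give well-specified examples in which the exact minimizers of NUCLR and of GCL have constant excess risk on these tasks, even with two classes (Theorem 3).
- We prove that every learner has worst-case excess risk at least of order $(d+k/\log^2 n)/n$, over general classes of scores bounded by $O(\log n)$ (Theorem 4).

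### 1.1 Related Work

**Generalization of contrastive learning:** Arora et al. (2019) introduced evaluation on tasks with randomly drawn classes, and Lei et al. (2023) improved the dependence on the number of negatives. Oko et al. (2025) and Li et al. (2026) bound downstream errors by the excess contrastive risk. That risk is small only if the score also represents the popularity. Bounds on the error caused by finitely many negatives also commonly contain factors exponential in $1/\tau$ (Wang et al., 2025; Li et al., 2026; Whiteley, 2026). Theorem 2 has neither limitation, but it concerns a different loss and allows class biases.

**Estimating popularities:** The convex problem solved by NUCLR is the likelihood problem of biased sampling (Vardi, 1985), or equivalently a Sinkhorn scaling. Fitting the score jointly is inverse entropic optimal transport (Dupuy and Galichon, 2014; Andrade et al., 2024), which Shi et al. (2023) connected to contrastive learning. Theorem 3 is an instance of the incidental parameter problem (Neyman and Scott, 1948). It uses the factor-of-two bias known for matched pairs (Andersen, 1973).

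**Conditional likelihood:** Conditioning on unordered observations to remove a base measure goes back at least to Kalbfleisch (1978). Liang and Qin (2000) studied its pairwise version. The closest analysis to ours is by Sei and Yano (2024). They prove consistency of the same estimator for Lipschitz linear models on finite-dimensional spaces, by showing that the conditional likelihood ratio approaches the full one at a dimension-dependent rate. Our argument does not need the two likelihoods to be close.

## 2 Preliminaries

**Notations:** We write $[n]=\{1,\dots,n\}$ and $\operatorname{per}A=\sum_\sigma\prod_iA_{i\sigma(i)}$. The letters $c,C$ denote positive absolute constants. The training pairs $(x_i,y_i)_{i\le n}$ are i.i.d. from a distribution $\pi$ on standard Borel spaces $\mathcal X\times\mathcal Y$, with marginals $P$ and $Q$.

**Assumption 1.** The distribution $\pi$ has a density $r$ with respect to $P\otimes Q$.

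**Assumption 2.** Every score $f$ in the class $\mathcal F$ is measurable and satisfies $|f|\le B$.

No bound on $r$ is assumed. For $f=E_w/\tau$ with normalized embeddings, $B=1/\tau$.

**DPM and popularity:** For a finite base measure $\mu$, let $p_{f,\mu}(dy\mid x)\propto e^{f(x,y)}\mu(dy)$. We call $\mathcal F$ *well specified* if $\pi(\cdot\mid x)=p_{f,\mu}(\cdot\mid x)$ for some $f\in\mathcal F$ and some $\mu$, which may be unknown. In that case the popularity is $q=dQ/d\mu$, and
$$\log r(x,y)=f(x,y)-\log q(y)-\log\textstyle\int e^{f(x,\cdot)}d\mu. \tag{1}$$
After rescaling, the two subproblems of NUCLR are the block minimizations of
$$\Phi(f,\zeta)=\sum_{i=1}^n\Big[\log\sum_{j=1}^ne^{f(x_i,y_j)-\zeta_j}-f(x_i,y_i)+\zeta_i\Big]. \tag{2}$$
By the *NUCLR estimator* we mean its minimizer over $\mathcal F\times\mathbb R^n$. The *GCL estimator* minimizes $\Phi(f,0)$.

**Downstream tasks:** A task is a list $Y=(y_1,\dots,y_k)$ of items, which play the role of class prompts. The label $J$ is uniform on $[k]$, and $x\sim\pi(\cdot\mid y_J)$. Let $P_Y$ be the resulting law of $x$. The Bayes posterior and the prediction of $f$ with biases $\zeta\in\mathbb R^k$ are
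$$\eta_j(x)=\frac{r(x,y_j)}{\sum_lr(x,y_l)},\qquad s_j(x)=\frac{e^{f(x,y_j)-\zeta_j}}{\sum_le^{f(x,y_l)-\zeta_l}}.$$
We measure the excess cross-entropy over the Bayes rule:
$$R(f;Y)=\min_\zeta\mathbb E_{x\sim P_Y}\mathrm{KL}\big(\eta(x)\,\|\,s(x)\big),\qquad R_k(f)=\mathbb E_{Y\sim Q^k}R(f;Y).$$
By Pinsker's inequality, the average excess classification error is at most $\sqrt{2R_k(f)}$.

**Remark 1.** The optimal biases need no labels. By Lemma 1 in Appendix A, they solve
$$\mathbb E_{x\sim P_Y}\,s_j(x)=1/k,\qquad j\in[k]. \tag{3}$$
This is the popularity equation of Wang et al. (2025, Theorem 2), applied to the $k$ classes. Solving it with $n'$ unlabeled anchors adds $O(B\sqrt{k/n'})$ to the expected risk. This follows from Dudley's bound, because both solutions can be taken in $[0,2B]^k$ and log-sum-exp is 1-Lipschitz in the supremum norm.

A downstream domain may emphasize concepts that are rare in pretraining. An *$\alpha$-shift* of $\pi$ is a distribution $\pi'=\alpha^{-1}u(x)v(y)\,\pi$, where $u,v$ take values in $[0,1]$ and $\alpha=\mathbb E_\pi[uv]>0$. We write $R_k(f;\pi')$ for the risk with $\pi'$ in place of $\pi$. The unshifted case is $\alpha=1$.

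## 3 DPM with Unknown Popularities

### 3.1 A Matching-based Empirical Risk

For a batch $S$ of pairs, define the matching loss
$$\ell(f;S)=\log\operatorname{per}\big(e^{f(x_i,y_j)}\big)_{i,j\in S}-\sum_{i\in S}f(x_i,y_i).$$
It is unchanged when $f$ is replaced by $f+a(x)+b(y)$. Both unknown terms in (1) therefore cancel.

To interpret the loss, list the items of the batch in uniformly random order as $\tilde y_1,\dots,\tilde y_m$. Let $U$ consist of this list and the anchors. Let $\sigma$ be the true matching, so that $y_i=\tilde y_{\sigma(i)}$. Define
$$G_f(\sigma)\propto\exp\sum_if(x_i,\tilde y_{\sigma(i)}).$$
Given $U$, the matching has law $G_*:=G_{\log r}$, and $\ell(f;S)=-\log G_f(\sigma)$. The excess loss and its mean are
$$Z_f(S)=\ell(f;S)-\ell(\log r;S),\qquad K_m(f)=\mathbb EZ_f([m])=\mathbb E\,\mathrm{KL}(G_*\|G_f)\ge0,$$
with $Z_f(\emptyset)=0$.

Fix a batch size $m\ge2$ that divides $n$, and split the sample into consecutive batches $S_1,\dots,S_{n/m}$. Our empirical risk is
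$$\hat L(f)=\frac1n\sum_{b=1}^{n/m}\ell(f;S_b).$$

**Remark 2.** The loss is convex in the scores. Its derivative in $f(x_i,y_j)$ is the model probability that $x_i$ is matched to $y_j$, minus $\mathbf 1\{i=j\}$. This probability is a softmax in which the popularity of $y_j$ is replaced by the reciprocal of the permanent with row $i$ and column $j$ deleted. Values and derivatives can be approximated in randomized polynomial time (Jerrum et al., 2004).

### 3.2 From Matching to Downstream Classification

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For all $f\in\mathcal F$, all $m,k\ge2$, every $\alpha$-shift $\pi'$ and every base measure $\mu$,*
$$(\alpha m-k+1)\,R_k(f;\pi')-2B(k-1)\ \le\ K_m(f)\ \le\ m\,R_m(f)\ \le\ m\,\mathbb E_x\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,p_{f,\mu}(\cdot\mid x)\big).$$

The main point is the first inequality, whose proof in Appendix B rests on the following construction. Keep a queue of $k-1$ items. When a pair $(x,y)$ arrives, add $y$ to the queue, and let $x$ remove an item drawn from $s(x)$. Equation (3) says that the removed item is uniform given the $k$ items. The queue therefore remains an i.i.d. sample from $Q$, even when $f$ is wrong. The process builds a competing matching. Each step contributes $R_k(f)$ of evidence against $f$, and the cost of opening and closing the queue is paid only once.

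### 3.3 Finite-Sample Generalization Analysis

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Suppose that $\mathcal F$ contains an $\varepsilon$-net in the supremum norm with at most $e^d$ elements, and let $\hat f\in\mathcal F$ satisfy $\hat L(\hat f)\le\inf_{\mathcal F}\hat L+\varepsilon$. Put $\Lambda=2+4B+\log m$. Then for every $2\le k\le m$ and every $\alpha$-shift $\pi'$,*
$$\alpha\,\mathbb ER_k(\hat f;\pi')\ \le\ 5\inf_{f\in\mathcal F}R_m(f)+\Lambda\Big(\frac{3k}{m}+\frac{85\,d}{n}\Big)+17\varepsilon. \tag{4}$$
*If $\mathcal F$ is well specified, the infimum is zero. In that case, with probability at least $1-\delta$, simultaneously for all such $k$ and $\pi'$,*
$$\alpha\,R_k(\hat f;\pi')\ \le\ \Lambda\Big(\frac{3k}{m}+\frac{85\,(d+\log(1/\delta))}{n}\Big)+17\varepsilon.$$

The proof is in Appendix C.

**Remark 3.** (i) Taking $m=n$ and $\varepsilon=1/n$ gives the rate in the abstract. If $w$ ranges over the unit ball of $\mathbb R^D$ and $E_w$ is $G$-Lipschitz in $w$, one may take $d=D\log(1+2Gn/\tau)$.

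(ii) By Theorem 1, the approximation term is at most the excess negative log-likelihood of the best DPM in the class, for any base measure. Apart from a factor $\tau$, this is the excess of the true risk of Wang et al. over its Bayes value.

(iii) The batch size needs to be large only compared with $\Lambda k$. It need not be exponential in $1/\tau$ or in the mutual information.

## 4 Lower Bounds

We first show that Theorem 2 fails if the matching loss is replaced by (2).

**Theorem 3.** *Let $\hat f$ be either the NUCLR estimator or the GCL estimator. For all large $n$, there are a distribution on finite sets and a well-specified class of two scores such that, with probability $1-o(1)$,*
$$R_k(\hat f)\ge c\qquad\text{for every }k\ge2.$$
*Both scores have the form $E/\tau$, where $E$ is an inner product of embeddings of norm at most one and $1/\tau\le C\log n$.*

On the same instances, the full-batch matching estimator has expected risk $O(k\log n/n)$. Theorem 3 is proved in Appendix D. It concerns exact minimizers of (2), and does not cover the further heuristics in the NUCLR algorithm.

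We next show that both terms of the rate are needed.

**Theorem 4.** *Let $n\ge C$, $1\le d\le n$ and $2\le k\le n$ be integers. There is a class $\mathcal F$ of at most $2^d$ scores on finite sets, with $B\le C\log n$, with the following property. For every learner that maps $n$ pairs to an arbitrary real-valued score $\hat g$, there is a distribution for which $\mathcal F$ is well specified and*
$$\mathbb ER_k(\hat g)\ \ge\ \frac cn\Big(d+\frac{k}{\log^2n}\Big).$$

The proof is in Appendix E. The term in $k$ arises already for a class of two scores, although the biases are fitted on the exact task distribution. These two scores are bounded, but we do not require them to come from normalized embeddings.

## 5 Conclusion

For bounded scores and downstream tasks with calibrated biases, unknown popularities add only a term of order $k/n$ to the parametric rate, up to a factor $1/\tau+\log n$. The matching loss attains this rate, whereas fitting one popularity per pair can leave a constant error. Our results are statistical, and we report no experiments. Known algorithms for the permanent are far more expensive than a softmax. Whether a loss of nearly quadratic cost per batch satisfies (4) remains open.

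## References

- E. B. Andersen. *Conditional Inference and Models for Measuring*. Mentalhygiejnisk Forlag, 1973.
- F. Andrade, G. Peyré, C. Poon. Sparsistency for inverse optimal transport. ICLR, 2024.
- S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- P. J. Burke. The output of a queuing system. *Operations Research*, 1956.
- G. E. Crooks. Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems. *J. Stat. Phys.*, 1998.
- A. Dupuy, A. Galichon. Personality traits and the marriage market. *J. Political Economy*, 2014.
- M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 2004.
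- J. D. Kalbfleisch. Likelihood methods and nonparametric tests. *JASA*, 1978.
- Y. Lei, T. Yang, Y. Ying, D.-X. Zhou. Generalization analysis for contrastive representation learning. ICML, 2023.
- Y. Li, X. Wei, T. Yang, Y. Ying. Statistical consistency and generalization of contrastive representation learning. ICML, 2026. arXiv:2605.02116.
- K.-Y. Liang, J. Qin. Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *JRSS B*, 2000.
- J. Neyman, E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
- K. Oko, L. Lin, Y. Cai, S. Mei. A statistical theory of contrastive pre-training and multimodal generative AI. Preprint, 2025.
- A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.
- T. Sei, K. Yano. Minimum information dependence modeling. *Bernoulli*, 2024. arXiv:2206.06792.
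- L. Shi, G. Zhang, H. Zhen, J. Fan, J. Yan. Understanding and generalizing contrastive learning from the inverse optimal transport perspective. ICML, 2023.
- Y. Vardi. Empirical distributions in selection bias models. *Ann. Statist.*, 1985.
- B. Wang, Y. Lei, Y. Ying, T. Yang. On discriminative probabilistic modeling for self-supervised representation learning. ICLR, 2025. arXiv:2410.09156.
- N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.
- Z. Yuan et al. Provable stochastic optimization for global contrastive learning: small batch does not harm performance. ICML, 2022.

## A Properties of the Downstream Risk

**Lemma 1.** *Let $|f|\le B$.*

1. *The optimal $\zeta$ exists and is unique up to an additive constant. It satisfies (3) and $\max\zeta-\min\zeta\le2B$.*
2. *$R_k(f)\le2B+\log k$ and $|R_k(f)-R_k(g)|\le2\|f-g\|_\infty$.*
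3. *$R_2(f)\le R_k(f)\le\mathbb E_x\mathrm{KL}(\pi(\cdot\mid x)\|p_{f,\mu}(\cdot\mid x))$ for every $k\ge2$ and every $\mu$.*

*Proof.* (1) Up to a constant, the objective is $\mathbb E\log\sum_je^{f(x,y_j)-\zeta_j}+\frac1k\sum_j\zeta_j$. It is invariant under constant shifts. On $\{\sum_j\zeta_j=0\}$ it is strictly convex and at least $-B-\min\zeta$, hence coercive. Its first-order condition is (3). Taking expectations in $s_j\le e^{2B+\zeta_l-\zeta_j}s_l$ gives $\zeta_j-\zeta_l\le2B$.

(2) At $\zeta=0$ we have $s_j\ge e^{-2B}/k$. For fixed $\zeta$, $\log s_j$ is 2-Lipschitz in $f$.

(3) Reveal the unordered pair formed by $J$ and a uniformly random other label. Given this pair, the problem is a two-class task on two independent items from $Q$. The chain rule for KL gives the first inequality.

For the second, assume that the right side is finite, so that $q=dQ/d\mu$ exists. Put $h(x,y)=e^{f(x,y)}/(q(y)\int e^{f(x,\cdot)}d\mu)$, which satisfies $\int h(x,\cdot)\,dQ\le1$. The choice $\zeta_j=\log q(y_j)$ gives
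$$R_k(f)\le\mathbb E_\pi\log\frac rh+\mathbb E\log\frac{\sum_jh(x,y_j)}{\sum_jr(x,y_j)}.$$
The first term is the stated divergence. The pair $(x,Y)$ has density $\frac1k\sum_jr(x,y_j)$ with respect to $P\otimes Q^k$. Hence the last ratio has mean at most one, and the second term is nonpositive by Jensen's inequality. ∎

## B Proof of Theorem 1

The last inequality is Lemma 1(3). Throughout, $\zeta$ denotes the optimal biases, normalized to sum to zero. By uniqueness, the bias of an item does not depend on the order in which the task is listed.

### B.1 The First Inequality without Shift

We compare a process with its time reversal, as in Crooks (1998). The stationarity of the queue is analogous to the theorem of Burke (1956).

For $m<k$ the left side is nonpositive, so let $m\ge k$. Condition on $U$. We call the items held by anchors $1,\dots,k-1$ the *queue*.

**Forward process.** Start from the true matching $\sigma_{k-1}=\sigma\sim G_*$. For $t=k,\dots,m$, let
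$$Y_t=\sigma_{t-1}(\{1,\dots,k-1,t\}),\qquad i_t=\sigma_{t-1}(t)=\sigma(t).$$
Let $\zeta^t$ be the biases of the task formed by the items in $Y_t$. Let $s^t$ and $\eta^t$ be its prediction and Bayes posterior at $x_t$. Draw $j_t\in Y_t$ from $s^t$. Obtain $\sigma_t$ by letting anchor $t$ exchange items with the holder of $j_t$. If $j_t=i_t$, nothing changes.

**Backward process.** Start from $\sigma_m\sim G_f$. For $t=m,\dots,k$, draw an item of $\sigma_t(\{1,\dots,k-1,t\})$ from the Bayes posterior at $x_t$, or uniformly if that posterior is undefined. Let anchor $t$ exchange items with its holder.

An exchange preserves $Y_t$, and drawing $i_t$ undoes the forward step. A path therefore has probability $G_*(\sigma)\prod_ts^t_{j_t}$ forward and $G_f(\sigma_m)\prod_t\eta^t_{i_t}$ backward. The KL divergence between these path laws is nonnegative. Averaging over $U$ gives
$$K_m(f)\ge\mathbb E\Big[\log\frac{G_f(\sigma_m)}{G_f(\sigma)}+\sum_{t=k}^m\log\frac{\eta^t_{i_t}}{s^t_{j_t}}\Big].$$
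Each anchor $t\ge k$ moves only at step $t$. Each of the first $k-1$ anchors changes its score by at most $2B$. Therefore
$$\log\frac{G_f(\sigma_m)}{G_f(\sigma)}\ge\sum_{t=k}^m\Big[\log\frac{s^t_{j_t}}{s^t_{i_t}}+\zeta^t_{j_t}-\zeta^t_{i_t}\Big]-2B(k-1).$$
Combining the two displays,
$$K_m(f)\ge\sum_{t=k}^m\mathbb E\Big[\log\frac{\eta^t_{i_t}}{s^t_{i_t}}+\zeta^t_{j_t}-\zeta^t_{i_t}\Big]-2B(k-1). \tag{5}$$

**Stationarity.** We no longer condition on $U$. We claim that before step $t$ the queue, as a multiset, is distributed as $k-1$ independent draws from $Q$. This holds for $t=k$.

Suppose that it holds at step $t$. The queue depends only on earlier pairs and earlier draws, so it is independent of $(x_t,y_t)$. List the queue and $y_t$ in uniformly random order. The list $Y$ has law $Q^k$, the position $J$ of $y_t$ is uniform given $Y$, and $x_t\sim\pi(\cdot\mid Y_J)$. This is exactly a downstream task.

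By (3), the position of $j_t$ is also uniform given $Y$. Deleting a uniform position from an i.i.d. list leaves an i.i.d. list, which proves the claim at step $t+1$.

It follows that the logarithm in (5) has mean $R_k(f)$ and that both bias terms have mean zero. Thus, for every $m\ge0$,
$$K_m(f)\ge(m-k+1)R_k(f)-2B(k-1). \tag{6}$$

### B.2 Popularity Shifts

Independently mark each anchor $x_i$ with probability $u(x_i)$ and each item $y_i$ with probability $v(y_i)$. Given $U$ and the marks on the anchors and the listed items, the matching still has law $G_*$.

Let $I$ be the set of pairs with both marks. Reveal $I$ and the matching outside $I$. All remaining anchors and items are marked, so every matching between them is consistent with what was revealed. The conditional laws under $G_*$ and $G_f$ are therefore the matching laws of the batch $I$. The chain rule gives $K_m(f)\ge\mathbb EZ_f(I)$.

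Given $I$, its pairs are i.i.d. from $\pi'$. The density ratio of $\pi'$ has the form $a(x)b(y)r(x,y)$, so it defines the same $Z_f$. Apply (6) to $\pi'$ and use $\mathbb E|I|=\alpha m$.

### B.3 The Second Inequality

Condition on $Y=(y_1,\dots,y_m)$. The anchors are independent, and $x_i$ has law $m\eta_i(x)P_Y(dx)$. The matrices $\eta=(\eta_j(x_i))$ and $s=(s_j(x_i))$ are row and column scalings of $r$ and $e^f$. Hence
$$Z_f([m])=\sum_i\log\frac{\eta_i(x_i)}{s_i(x_i)}+\log\frac{\operatorname{per}s}{\operatorname{per}\eta}.$$
The sum has conditional mean $mR(f;Y)$. Symmetrizing over the anchors and using (3), we obtain
$$\mathbb E\Big[\frac{\operatorname{per}s}{\operatorname{per}\eta}\,\Big|\,Y\Big]\le\frac{m^m}{m!}\int\operatorname{per}s\ dP_Y^m=1.$$
Jensen's inequality completes the proof. ∎

## C Proof of Theorem 2

Theorem 1 controls the mean of $Z_f$. A fast rate also needs a bound on its lower tail relative to that mean, and $Z_f$ is not a sum of independent terms. We average $Z_f$ over sub-batches of different sizes. The weights are chosen so that a martingale inequality controls the error term of the entropy method.

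### C.1 Lemmas

Let $\psi(t)=e^t-1-t$ and $g_a(t)=at+\log(1-a+ae^{-t})$. By convexity of the exponential, $g_a\ge0$ for $a\in[0,1]$.

**Lemma 2** (Boucheron et al., 2013, Theorem 6.6). *Let $W$ be a function of independent variables, and let $W_i$ be any function of all but the $i$-th. Then*
$$-\lambda\mathbb E[We^{-\lambda W}]-\mathbb Ee^{-\lambda W}\log\mathbb Ee^{-\lambda W}\le\sum_i\mathbb E\big[e^{-\lambda W}\psi(\lambda(W-W_i))\big].$$

**Lemma 3.** *If $0<\lambda\le1/(16\Lambda)$, $\omega\in[0,1]$ and $t\le\Lambda-2$, then $\psi(2\lambda\sqrt\omega\,t)\le8\lambda\Lambda\,g_{\lambda\omega}(t)$.*

*Proof.* Put $a=\lambda\omega\le1/2$, and note that $g_a(0)=g_a'(0)=0$.

For $t\ge0$ we have $g_a''(t)\ge ae^{-t}/2$. Hence
$$g_a(t)\ge\frac a2(e^{-t}-1+t)\ge\frac{at^2}{2(2+t)}\ge\frac{at^2}{2\Lambda}.$$
Since $\psi(z)\le z^2$ for $z\le1$, we also have $\psi(2\lambda\sqrt\omega\,t)\le4\lambda at^2$. This proves the claim for $t\ge0$.

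For $t=-v<0$,
$$\frac{d}{dv}g_a(-v)=\frac{a(1-a)(e^v-1)}{1+a(e^v-1)}\ge\frac14\min(av,1).$$
Integrating gives $g_a(-v)\ge\frac18\min(av^2,v)$. Since $\psi(-z)\le\min(z^2/2,z)$ for $z\ge0$, we have $\psi(-2\lambda\sqrt\omega\,v)\le2\lambda\min(av^2,v)$. The claim follows from $\Lambda\ge2$. ∎

### C.2 The Lower Tail of the Matching Loss

Put $\omega_j=((m+1-j)/m)^2$ and $p_j=\omega_j-\omega_{j+1}$. With sums over $j\in[m]$,
$$\sum_jp_j=1,\qquad\sum_jjp_j=\sum_j\omega_j\ge\frac m3,\qquad jp_j\le2\sqrt{\omega_j}. \tag{7}$$

**Lemma 4.** *Let $\bar K(f)=\sum_jp_jK_j(f)$. Then*
$$\mathbb E\exp\frac{0.6\,\bar K(f)-Z_f([m])}{16\Lambda+1}\le1.$$

*Proof.* Write $Z=Z_f$.

**Step 1: increments.** Let $\Delta_j=Z([j])-Z([j-1])$. Then $\Delta_j=\log(M_j^*/M_j^f)$. Here $M_j^f$ is the probability that $x_j$ is matched to $y_j$ under the matching law of $f$ on the batch $[j]$, and $M_j^*$ is the same probability for $\log r$.

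Expand the permanent along row $j$. Two of its minors differ in one column, so their permanents differ by a factor of at most $e^{2B}$. It follows that $M_j^f\ge e^{-4B}/j$, and hence $\Delta_j\le\Lambda-2$.

Given $U$, reveal $\sigma(m),\sigma(m-1),\dots$ in turn. Just before $\sigma(j)$ is revealed, $\Delta_{j+1},\dots,\Delta_m$ are known, and $e^{-\Delta_j}$ is a conditional likelihood ratio for $\sigma(j)$. Its conditional mean is at most one. For constants $a_j\in[0,1]$, we obtain
$$\mathbb E\exp\sum_j\big[g_{a_j}(\Delta_j)-a_j\Delta_j\big]=\mathbb E\prod_j\big(1-a_j+a_je^{-\Delta_j}\big)\le1. \tag{8}$$

**Step 2: averaging.** Let $\langle\cdot\rangle$ denote the average over the $m!$ orderings of the pairs. Define
$$W=\sum_jp_j\langle Z([j])\rangle=\Big\langle\sum_j\omega_j\Delta_j\Big\rangle,\qquad V_\lambda=\Big\langle\sum_jg_{\lambda\omega_j}(\Delta_j)\Big\rangle.$$
Then $\mathbb EW=\bar K(f)$. Apply (8) to each ordering, first with $a_j=\lambda\omega_j$ and then with $a_j=1-\omega_j$. By Jensen's inequality, for $\lambda\in[0,1]$,
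$$\mathbb Ee^{V_\lambda-\lambda W}\le1,\qquad\mathbb Ee^{-(Z([m])-W)}\le1. \tag{9}$$

**Step 3: deleting one pair.** Obtain $W_i$ from $W$ by replacing every $Z(S)$ by $Z(S\setminus\{i\})$. Then
$$W-W_i=\frac1m\sum_j jp_j\operatorname*{avg}_{S\ni i,\ |S|=j}\big[Z(S)-Z(S\setminus\{i\})\big].$$
The function $\psi$ is convex, and $\psi(ct)$ is nondecreasing in $c\ge0$. By (7) and Lemma 3, for $0<\lambda\le1/(16\Lambda)$,
$$\sum_i\psi(\lambda(W-W_i))\le\Big\langle\sum_j\psi(\lambda jp_j\Delta_j)\Big\rangle\le\Big\langle\sum_j\psi(2\lambda\sqrt{\omega_j}\,\Delta_j)\Big\rangle\le8\lambda\Lambda V_\lambda. \tag{10}$$

**Step 4: a differential inequality.** Let $D(\lambda)=-\log\mathbb Ee^{-\lambda W}$. It is smooth for $\lambda<1$, because $W$ is bounded above and $\mathbb Ee^{-W}\le1$. Let $\mathbb E_\lambda$ denote expectation under the law tilted by $e^{-\lambda W}$. By (9),
$$\mathbb E_\lambda V_\lambda\le\log\mathbb E_\lambda e^{V_\lambda}\le D(\lambda).$$
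Lemma 2 and (10) now give
$$D(\lambda)-\lambda D'(\lambda)\le8\lambda\Lambda D(\lambda).$$
Thus $e^{8\Lambda\lambda}D(\lambda)/\lambda$ is nondecreasing on $(0,\lambda_0]$, where $\lambda_0=1/(16\Lambda)$. Its limit at zero is $\bar K(f)\ge0$. Since $e^{-1/2}>0.6$,
$$\mathbb Ee^{-\lambda_0W}\le e^{-0.6\lambda_0\bar K(f)}.$$
Combine this with the second bound in (9) by Hölder's inequality, with weights $16\Lambda/(16\Lambda+1)$ and $1/(16\Lambda+1)$. ∎

### C.3 Completing the Proof

Let $T_f=\sum_bZ_f(S_b)$, and let $\Gamma$ be the maximum of $0.6\frac nm\bar K(g)-T_g$ over $g$ in the net. The batches are independent, so Lemma 4 gives $\mathbb Ee^{\Gamma/(16\Lambda+1)}\le e^d$. Consequently $\mathbb E\Gamma\le17\Lambda d$, and $\Gamma\le17\Lambda(d+\log(1/\delta))$ with probability at least $1-\delta$.

The first inequality of Theorem 1 is trivial for batch size one. Together with (7) and Lemma 1(2), it gives, for $k\le m$,
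$$\bar K(g)\ge\frac{\alpha m}3R_k(g;\pi')-(k-1)\big(R_k(g;\pi')+2B\big)\ge\frac{\alpha m}3R_k(g;\pi')-k\Lambda.$$
Every $g$ in the net therefore satisfies
$$\alpha R_k(g;\pi')\le\frac{3k\Lambda}m+\frac{5(T_g+\Gamma)}n.$$
Take $g$ within $\varepsilon$ of $\hat f$. The function $T_f/n$ differs from $\hat L(f)$ by a term that does not involve $f$, and it is 2-Lipschitz in $f$. Hence $T_g/n\le T_f/n+3\varepsilon$ for every $f\in\mathcal F$. By Lemma 1(2),
$$\alpha R_k(\hat f;\pi')\le\frac{3k\Lambda}m+\frac{5(T_f+\Gamma)}n+17\varepsilon$$
for all $k$ and $\pi'$ at once.

Theorem 1 gives $\mathbb ET_f/n\le R_m(f)$, which proves (4). In the well-specified case, (1) shows that the true score has $T_f=0$ and $R_m(f)=0$. ∎

## D Proof of Theorem 3

By Lemma 1(3), it suffices to treat $k=2$.

### D.1 NUCLR

Fix a small constant $\kappa>0$. Put $M=\lceil n/\kappa\rceil$ and $A=5\log n$. Let $\mathcal X=\mathcal Y=\{0,\dots,M\}\times\{\pm1\}$, and call the first coordinate the *cell*. Give the cells weights $w_0=\kappa^2$ and $w_a=(1-\kappa^2)/M$ for $a\ge1$. Define
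$$f_\theta\big((a,s),(b,t)\big)=\mathbf 1\{a=b\}(A+\theta st),\qquad\mathcal F=\{f_1,f_2\},\qquad\pi\propto e^{f_1}\sqrt{w_aw_b}.$$
The class is well specified. The embedding $(a,s)\mapsto e_a\otimes(\sqrt A,\sqrt\theta\,s)/\sqrt{A+2}$ realizes $f_\theta$ with $\tau=1/(A+2)$.

A pair has $a\ne b$ with probability $O(n^{-4})$. At a cost of $o(1)$, we may therefore draw the sample from $\pi$ conditioned on $a=b$.

Let $N_\theta$ be the minimum over $\zeta$ of (2) at $f_\theta$, with each inner sum restricted to the cell of $x_i$. As in Lemma 1(1), there is a minimizer in $[0,4]^n$. Restoring the omitted terms gives
$$N_\theta\le\min_\zeta\Phi(f_\theta,\zeta)\le N_\theta+n^2e^{6-A}.$$
The difference $N_1-N_2$ is a sum over cells, with the following contributions.

- A cell with one pair contributes zero. So does a cell with two pairs that share $s$ or share $t$, because its matrix $e^{f_\theta}$ has rank one.
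- If two pairs differ in both signs, they have a common value $z=st$. By symmetry and convexity, their minimal loss is $2\log(1+e^{-2\theta z})$. The odds of $z=1$ are $e^4$, so the expected loss is uniquely minimized at $\theta=2$.
- Any cell contributes at least $-2$ per pair.

A cell with exactly two pairs thus contributes an absolute constant $c_0>0$ in expectation. For small $\kappa$ and large $n$, the expected number of such cells with $a\ge1$ is at least $\kappa n/4$. The expected number of pairs in cell $0$, or in cells with three or more pairs, is at most $3\kappa^2n/2$.

Counting $-2$ for each of the latter pairs gives a lower bound on $N_1-N_2$ with mean at least $(c_0\kappa/4-3\kappa^2)n$. This lower bound changes by $O(1)$ when one pair changes. For small $\kappa$, McDiarmid's inequality shows that NUCLR selects $f_2$ with probability $1-o(1)$.

Finally, the task $((0,1),(0,-1))$ has probability tending to $\kappa^4/4$. In this task each anchor $(0,s)$ has probability tending to $1/2$. Its true log-odds are $2s$, while $f_2$ predicts $4s$ plus a bias. For every bias, one of the two errors is at least $2$. Hence $R_2(f_2)\ge c$.

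### D.2 GCL

Take $\mathcal X=\mathcal Y=\{\pm1\}$, $\pi(s,t)\propto e^{st}$ and $\mathcal F=\{0,(s+10)t\}$, with $\tau=1/11$. The second score is correct for $\mu(t)=e^{-10t}$. The quantity $\Phi(f,0)/n-\log n$ equals zero for the first score. For the second, it converges to $\mathbb E\log\cosh(s+10)-\tanh1>0$. GCL therefore selects the zero score with probability $1-o(1)$, and $R_2(0)>0$. ∎

## E Proof of Theorem 4

Let $\mathrm{kl}(a,b)$ be the KL divergence between Bernoulli laws with log-odds $a$ and $b$. It is convex in $b$. For $|a|\le1$, it is at least $c\min\{1,(a-b)^2\}$.

We prove a lower bound $cd/n$ for all $k$, and a lower bound $ck/(n\log n)$ for $k\ge C\log^2n$. Choosing the construction with the larger bound proves the theorem.

### E.1 The Term $d/n$

Let $\mathcal X=[d]\times\{\pm1\}$, $\mathcal Y=\{\pm1\}$ and $\epsilon^2=d/(4n)$. For $\theta\in\{\pm1\}^d$, put $f_\theta((l,s),t)=\epsilon\theta_lst$ and $\pi_\theta\propto e^{f_\theta}$.

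With probability $1/2$, a two-class task contains both items. Its anchor is then uniform, with log-odds $2\epsilon\theta_ls$. Let $h=\hat g(\cdot,1)-\hat g(\cdot,-1)$, and estimate $\theta_l$ by the sign of $h(l,1)-h(l,-1)$. If this sign is wrong, then for every bias one of the two log-odds at $l$ is off by at least $2\epsilon$. Thus $R_2(\hat g)$ is at least $c\epsilon^2$ times the fraction of wrong signs.

If two values of $\theta$ differ in one coordinate, their samples have KL divergence at most $2n\epsilon^2/d=1/2$. By Assouad's lemma, the expected fraction of wrong signs is at least $1/4$ for some $\theta$. Lemma 1(3) extends the bound to every $k$.

### E.2 The Term in $k$

The construction uses the familiar fact that a long path looks locally like a shorter path together with a cycle.

**Step 1: two hidden distributions.** Let $L=8\lceil\log n\rceil$, $p=\lceil n/\kappa\rceil$, $\rho=1/p$ and $B=8L+5\log n$. Here $\kappa$ is a small absolute constant. The integer $M$ is taken sufficiently large in terms of $n$.

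For $\theta\in\{\pm1\}$, form a directed graph with three components:

- a cycle with $L$ edges of type $\theta$;
- a path with $L$ edges of type $\theta$;
- a path with $2L$ edges of type $-\theta$.

Write $e^{-1}$ and $e^{+1}$ for the tail and head of an edge $e$. An anchor is a pair $x=(e,\varphi)$, where $\varphi:[M]\to[p]$. An item is a pair $y=(v,\beta)$, where $v$ is a vertex and $\beta\in[M]$. Their *color* is $\chi(x,y)=t$ if $v=e^t$ and $\varphi(\beta)=1$, and is $0$ otherwise. Set
$$f_\theta=\theta\chi/2\ \text{ if }\chi\ne0,\qquad f_\theta=-B\ \text{ if }\chi=0,\qquad\pi_\theta\propto a(e)b(v)e^{f_\theta}.$$
On the components of type $\theta$, take $a=b=1$. On the long path, number the vertices $0,\dots,2L$, and take $b(v)=\exp(-2\theta v)$ and $a(e)=\exp(\theta(2j+1))$ for the edge from $j$ to $j+1$.

A pair of color $t\ne0$ then has weight $\exp(\mathrm{type}(e)\,t/2)$. The pairs of color zero have total probability at most $CpL\exp(8L-B)=O(n^{-3})$.

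Up to total variation $o(1)$, the training pairs can therefore be generated as follows. Draw $e_i$ uniformly, and draw $t_i$ with log-odds $\mathrm{type}(e_i)$. Set $v_i=e_i^{t_i}$. Draw $\beta_i$ uniformly, and draw $\varphi_i$ uniformly subject to $\varphi_i(\beta_i)=1$. Since $M$ is large, repeated values of $\beta_i$ or $\varphi_i$ have probability $o(1)$.

**Step 2: the color matrices are close.** Call $\ell_i=(e_i,t_i)$ the label of pair $i$, and let $\nu$ be its law. Let $H(\ell,\ell')$ indicate that the vertex of $\ell'$ is an endpoint of the edge of $\ell$. The row and column sums of $H$ are at most $4$, so $\|H\|\le4$.

Consider the matrix $X=(\chi(x_i,y_j))$. Given the labels and distinct $\beta_i$, its off-diagonal entries are independently nonzero with probabilities $\rho H(\ell_i,\ell_j)$. Let $|X|$ count the nonzero off-diagonal entries, and let $N$ be the vector of label counts. The joint probability of the labels and $X$ is
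$$\mathbf 1\{\text{compatible}\}\Big(\frac\rho{1-\rho}\Big)^{|X|}(1-\rho)^{N^\top HN-n}\prod_i\nu(\ell_i). \tag{11}$$
Compatibility means that $X_{ii}=t_i$, and that $X_{ij}=t\ne0$ implies $v_j=e_i^t$.

With $\xi=N-n\nu$, we have
$$N^\top HN=\xi^\top H\xi+nN^\top(H+H^\top)\nu-n^2\nu^\top H\nu.$$
Delete $\xi^\top H\xi$ from the exponent in (11). This changes the measure in $\ell_1$ norm by at most $\mathbb E\exp(8\rho\|\xi\|^2)-1$. McDiarmid's inequality gives $\Pr(\|\xi\|\ge(1+z)\sqrt n)\le\exp(-z^2)$ for $z\ge0$. The change is therefore at most $0.01$ when $\kappa$ is small.

Join two pairs $i\ne j$ if $X_{ij}$ or $X_{ji}$ is nonzero. After the deletion, the sum over labels factors over the connected components of this graph.

Consider a component with at most $L/4$ pairs, and choose one pair as its root. The factor of the component is a sum over the edge $e$ assigned to the root. Each summand depends only on the type of $e$ and on the numbers of edges before and after $e$, both capped at $L/4$. A path with $2L$ edges has the same multiset of these descriptions as a path and a cycle with $L$ edges each. The factor therefore does not depend on $\theta$. For the same reason, neither does $\nu^\top H\nu$.

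A component with more than $h=L/4$ pairs contains a tree on $h+1$ pairs. For small $\kappa$, the probability of this is at most
$$\binom n{h+1}(h+1)^{h-1}(2\rho)^h\le3n(6\kappa)^h=o(1).$$
The two laws of $X$ are thus within total variation $0.01+o(1)$.

**Step 3: hiding everything except the colors.** Let $\mathcal X=\mathcal Y=\mathbb F_3^D$, with $D$ large. Define the color as the inner product, and define $\mathcal F=\{f_{+1},f_{-1}\}$ from the color as above.

Assign distinct basis vectors $\mathbf e_x,\mathbf e_y$ to the hidden anchors and items. For a uniformly random invertible matrix $A$, embed
$$x\mapsto A\mathbf e_x,\qquad y\mapsto A^{-\top}\Big(\mathbf e_y+\sum_x\chi(x,y)\mathbf e_x\Big).$$
This preserves colors. For every $A$, the class $\mathcal F$ is well specified for the image of $\pi_\theta$.

The images of distinct anchors and distinct items are uniform among all pairs of linearly independent lists with the prescribed inner products. To see this, view such a pair of lists as an injection $S$ into $\mathbb F_3^D$ and a surjection $T$ from it, with $TS$ prescribed. Take a basis of the image of $S$ adapted to $S(\ker TS)$. Extend its kernel part to a basis of $\ker T$. Then add preimages of a fixed basis of a complement of the image of $TS$. In this basis, $S$ and $T$ have a form determined by $TS$. The invertible matrices therefore act transitively on such pairs.

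Outside an event of probability $o(1)$, the observed sample is consequently generated from $X$ by a kernel that does not depend on $\theta$. Its two laws are within total variation $0.1$.

Call a hidden anchor *fresh* if it has color zero with every training item, and define fresh items in the same way. Condition on the hidden sample, the observed sample and $\hat g$. The image of a fresh anchor and a fresh item of color $t$ is uniform on a set that depends only on $t$ and the observed sample. The conditional mean of $\hat g$ at such a pair is thus a number $\gamma_t$ determined by the observed sample and $\hat g$.

Put $\Theta=\gamma_{+1}-\gamma_{-1}$, with $\Theta=0$ on the exceptional event. By the total variation bound, one of the two values of $\theta$ satisfies $\Pr(\theta\Theta\le0)\ge0.45$. Fix this value.

**Step 4: the downstream risk.** Draw the $k$ task items in the hidden space. With probability $1-o(1)$, their values of $\beta$ are distinct from each other and from the training values. Each cycle vertex has probability $(1+o(1))/(4L)$. The events that $\varphi_i(\beta)\ne1$ for all $i\le n$ are independent across new values of $\beta$, and each has probability $(1-\rho)^n\ge0.9$.

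Since $k\ge C\log^2n$, Chernoff's bound shows that with probability at least $0.9$, every cycle vertex carries at least $k_0=\lceil k/(8L)\rceil$ fresh task items. Select $k_0$ of them at each vertex.

For a cycle edge $e$, take a selected item $j$ at its head and a selected item $j'$ at its tail. Let $\mathcal A_{e,j,j'}$ consist of the anchors $(e,\varphi)$ for which $\varphi$ equals $1$ at the values of $\beta$ of these two items, and at no other value used by the task or the training sample. These sets are disjoint and consist of fresh anchors. Moreover,
$$\Pr\big(x\in\mathcal A_{e,j,j'},\ J\in\{j,j'\}\big)\ge(1-o(1))\frac\rho k(1-\rho)^{2n}\ge\frac\rho{2k}.$$
All items on the cycle have the same marginal probability. On $\mathcal A_{e,j,j'}$, the true log-odds of $j$ against $j'$ are therefore $\theta$.

The risk $R(\cdot\,;Y)$ is convex in the score, since it is a partial minimum of a jointly convex function. For a lower bound, we may thus replace $\hat g$ by its conditional mean from Step 3. The predicted log-odds on $\mathcal A_{e,j,j'}$ become $\Theta-\zeta_j+\zeta_{j'}$.

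Because the edges form a cycle, the differences $\zeta_j-\zeta_{j'}$ sum to zero over all triples $(e,j,j')$. By the chain rule and Jensen's inequality, the risk for every $\zeta$ is at least
$$\frac\rho{2k}\sum_{e,j,j'}\mathrm{kl}(\theta,\Theta-\zeta_j+\zeta_{j'})\ge\frac\rho{2k}Lk_0^2\,\mathrm{kl}(\theta,\Theta).$$
With probability at least $0.3$, the selection succeeds and $\theta\Theta\le0$. On this event, the right side is at least $ck\rho/L\ge c'k/(n\log n)$. The bound holds on average over $A$, so it holds for some fixed $A$. ∎
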